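# Exact Local Accuracy of Two-Site Identification of Gaussian Errors-in-Variables Systems at Every Communication Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper the best asymptotic accuracy of decentralized identification is determined as a function of the communication rate. A stable linear MIMO system with Gaussian ARMA input is observed in nonsingular white Gaussian noise from two sites, each having access to a subset of the input-output variables. The sites share a random seed and may communicate in any number of rounds. They estimate one linear function of the parameters, locally around a nominal model whose centralized Fisher matrix is nonsingular. For every positive rate, the optimal asymptotic variance is expressed by a matrix allocation problem in the frequency domain. It is proved that a single message, sent in either direction, is as good as any dialogue. The converse rests on a sharp inequality between conditional entropies and the non-additive part of a bilinear form, valid for arbitrary strictly contractive coupling matrices.

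## I. INTRODUCTION

Errors-in-variables identification usually assumes that all noisy inputs and outputs are available in one place, e.g., [1]. Stanković, Stanković and Stipanović [2] removed this assumption. Their agents see different variables, exchange local covariance estimates through a consensus scheme, and solve modified Yule-Walker equations. The measurements themselves are never exchanged, and the analysis concerns almost sure convergence.

Covariance estimates need only logarithmically many bits, while a complete record needs infinitely many. This leads to the question studied here: *how accurately can the system be identified between these two extremes, and who should send what to whom?*

Related questions have long been considered for independent samples, e.g., [3]–[6], mainly through achievable bounds and the zero-rate case. Gaussian correlations are treated in [7]–[9]. The closest converse is that of Hadar, Liu, Polyanskiy and Shayevitz [8]. For a scalar correlation $\rho$, unlimited samples and $k$ interactive bits, they place the local minimax risk asymptotically between $(1-|\rho|)^2/(2k\ln2)$ and $(1-\rho^2)^2/(2k\ln 2)$. For covariance matrices, [9] gives the order of the required communication up to logarithms. For stationary signals, [10] evaluates the Cramér-Rao bound under prescribed Gaussian compression. To our knowledge, the exact optimum at positive rate has not been found for general vector-valued or serially dependent Gaussian data.

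We find it when the agents form two sites, the noises are Gaussian, and one linear function of the parameters is estimated near a regular nominal model. All other parameters are unknown as well. The answer is a reciprocity law. For example, the input side reporting to the output side achieves exactly the same accuracy as the reverse, whatever the numbers of inputs and outputs, and no interaction improves it. As the rate tends to zero, the optimal messages reduce to local covariance statistics, which supports the choice made in [2].

Our algorithm combines known ideas: Wyner-Ziv binning [11] and the projection of the score onto local statistics, due to Amari and Han [4], [6]. The main contribution is the matching converse. It uses Schrödinger bridges [12], a comparison suggested by their fluid-dynamic formulation [13], [14], and the evolution of conditional covariances familiar from stochastic localization [15].

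Section II defines the problem and the algorithm. Section III proves convergence and optimality.

## II. PROBLEM DEFINITION AND ALGORITHM FORMULATION

As in [2], the output $y$ and the input $u$ satisfy
$$A(z)y(t)=B(z)u(t),\qquad P(z)u(t)=Q(z)\varepsilon(t),\tag{1}$$
where $z$ is the backward shift and $\varepsilon$ is zero mean white noise. At each $t=1,\dots,T$, every agent measures a fixed subset of the components of $u$ and $y$ in zero mean additive white noise. The subsets may overlap. The noises of different agents are independent of each other and of $\varepsilon$.

The agents are divided into two *sites*, inside which communication is free. Let $x_1(t)$ and $x_2(t)$ collect the measurements of the two sites, and let $x=(x_1,x_2)$.

All coefficients and noise covariances are smooth functions of $\theta\in\mathbb R^d$ near a nominal value $\theta_0$. We assume that $A$ and $P$ are stable, the processes stationary, and the measurement noise covariances nonsingular. Then, uniformly near $\theta_0$, the covariance function $\varrho_\theta(\tau)$ of $x$ decays exponentially and $\Phi_\theta(\omega)=\sum_\tau\varrho_\theta(\tau)e^{-i\omega\tau}$ is positive definite. Partition its inverse according to the sites:
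$$\Phi^{-1}=\begin{bmatrix}J_1&-K^*\\-K&J_2\end{bmatrix}.\tag{2}$$
Unless indicated otherwise, everything is evaluated at $\theta_0$.

A *protocol* uses a common random seed, independent of the data, and has $k$ steps. At each step one site sends a bit. The sender is determined by the seed and the earlier bits, and the bit is a function of these and of the sender's record. Let $M$ denote the seed together with all the bits. The protocol has *rate* $R$, in nats per sample, if $k\ln2\le RT$. At the end, one site computes an estimate $\hat\tau_T$ of $c^\top\theta$ from $M$ and its own record, where $c\neq0$ is given.

The precision $1/\sigma^2$ is *attainable* at rate $R$ if some sequence of such procedures satisfies
$$\sqrt T(\hat\tau_T-c^\top\theta_T)\Rightarrow\mathcal N(0,\sigma^2)\quad\text{under }\theta_T=\theta_0+h/\sqrt T,\text{ for every }h\in\mathbb R^d.\tag{3}$$
As usual in local asymptotic theory, the procedures may be tuned to $\theta_0$. Let $\mathcal P(R)$ be the supremum of attainable precisions. Define $\mathcal P_{1\to2}(R)$ and $\mathcal P_{2\to1}(R)$ in the same way for protocols in which one site only sends and the other estimates.

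Write $\langle f\rangle=\pi^{-1}\int_0^\pi f(\omega)\,d\omega$, and let a dot denote differentiation with respect to $\theta$ in a direction $a\in\mathbb R^d$. For a Hermitian matrix $\Delta\succeq0$, define $D$ and $V_a$ at each frequency by
$$J_2D(J_1+\Delta)+KD^*K=\dot K,\qquad V_a(\Delta)=\operatorname{Re}\operatorname{tr}\dot K^*D.\tag{4}$$
Since $\|J_2^{-1/2}K(J_1+\Delta)^{-1/2}\|<1$, the real-linear operator acting on $D$ is self-adjoint and positive definite for the inner product $\operatorname{Re}\operatorname{tr}$. Thus $D$ is unique, $V_a\ge0$ is quadratic in $a$, and
$$\nabla_\Delta V_a=-D^*J_2D.\tag{5}$$

A *design* is a step function $\Delta(\omega)\succeq0$ on $[0,\pi]$. Define the centralized Fisher matrix $\mathcal F_c$, and the information matrix and rate of a design, by
$$a^\top\mathcal F_ca=\tfrac12\langle\operatorname{tr}(\Phi^{-1}\dot\Phi)^2\rangle,\qquad a^\top\mathcal F(\Delta)a=a^\top\mathcal F_ca-\langle V_a(\Delta)\rangle,\qquad r(\Delta)=\tfrac12\langle\ln\det(I+J_1^{-1}\Delta)\rangle .$$

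The algorithm starts by folding each record. Choose an integer $b\sim\sqrt T$ such that $T'=T-b$ is odd. Let $w(t)$ equal $\sin(\pi t/2b)$ on $[0,b]$, one on $[b,T']$, $\cos(\pi(t-T')/2b)$ on $[T',T]$, and zero elsewhere. Put
$$\tilde x(t)=\sum_l w(t+lT')\,x(t+lT').$$
Let $X_j$ and $Y_j$ be the unitary discrete Fourier coefficients of $\tilde x_1$ and $\tilde x_2$ at $\omega_j=2\pi j/T'$, $1\le j<T'/2$. We write $T$ for $T'$ from now on. All densities refer to the *periodic model*, in which the pairs $(X_j,Y_j)$ are independent circular complex Gaussian vectors with covariances $\Phi_\theta(\omega_j)$.

Fix a design with $\mathcal F(\Delta)\succ0$, and fix $\delta>0$.

**First stage.** The sites agree on a sample of
$$U_j=\Delta(\omega_j)^{1/2}X_j+N_j,$$
where the $N_j$ are independent standard complex Gaussian vectors. Let $\iota_1=\ln\frac{p(U|X)}{p(U)}$ and $\iota_2=\ln\frac{p(U|Y)}{p(U)}$, with means $I_1$ and $I_2$.

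- The seed provides $\lceil e^{I_1+2\delta T}\rceil$ independent words drawn from $p(U)$. Each has an independent uniform label taking $\lceil e^{I_1-I_2+4\delta T}\rceil$ values.
- Site 1 accepts each word with probability $\min\{1,e^{\iota_1-I_1-\delta T}\}$ and sends the label of the first accepted word.
- Site 2 selects a word with this label for which $\iota_2>I_2-\delta T$.

If either search fails, an arbitrary word is used.

**Second stage.** Let $S$ be the score vector of $(X,Y)$, and put
$$\xi_j=(J_1+\Delta)X_j-K^*Y_j-\Delta^{1/2}U_j,\qquad\eta_j=J_2Y_j-KX_j,$$
with all matrices evaluated at $\omega_j$. By (4), the products of $X$ with $Y$ cancel on the left side of
$$a^\top S-2\operatorname{Re}\sum_j\big(\eta_j^*D\xi_j+\operatorname{tr}K^*D\big)=a^\top\ell_1(X,U)+a^\top\ell_2(Y,U).\tag{6}$$
This defines centered quadratic statistics $\ell_1,\ell_2\in\mathbb R^d$. Site 1 sends $\ell_1$, rounded to integers and clipped to $[-T,T]^d$. Site 2 computes
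$$\hat\theta=\theta_0+T^{-1}\mathcal F(\Delta)^{-1}(\ell_1+\ell_2).\tag{7}$$

For $\Delta=0$ the first stage can be omitted. Each $\ell_i$ is then an affine function of the sample covariances of the folded record at site $i$, and $O(\ln T)$ bits are sent.

## III. CONVERGENCE AND OPTIMALITY ANALYSIS

In addition to the conditions of Section II, we assume:

A1) The sequence $\varepsilon$ and the measurement noises are Gaussian.

A2) The matrix $\mathcal F_c$ is nonsingular.

*Remark 1:* Assumption A2) concerns the pooled data. Unlike [2], we do not require any input-output pair to be measured at the same site.

**Lemma 1:** Under A1), the original and the periodic model can each be obtained from the other by local operations, with a ratio of record lengths tending to one. The error tends to zero in total variation under every sequence $\theta_T$ in (3).

*Proof:* We have $\sum_lw(t+lT')^2=1$, and $w$ is $O(1/b)$-Lipschitz. Hence
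$$\sum_lw(t+\tau+lT')\,w(t+lT')=1-O(\tau^2/b^2).$$
Each row of the covariance matrix of $\tilde x$ therefore differs by $O(b^{-2})$, in the $\ell^1$ norm, from that of the circulant matrix with blocks $\sum_l\varrho_\theta(\tau+lT')$. The squared Frobenius distance is $O(Tb^{-4})\to0$.

Conversely, take a circulant record of odd length $T+b$, with $b\sim\sqrt T$. The covariance of its first $T$ samples differs from the original one by entries exponentially small in $b$. The covariances are uniformly bounded below, so in both cases the Gaussian laws approach each other in total variation.

The Fourier transform turns a circulant record into the periodic model and one independent coefficient at frequency zero. Up to a vanishing error, this coefficient can be drawn from the seed using its law at $\theta_0$. ∎

We may thus work in the periodic model. There, Taylor expansion and Lyapunov's theorem give, for bounded $h$,
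$$\ln\frac{dP_{\theta_T}}{dP_{\theta_0}}=\frac{h^\top S}{\sqrt T}-\frac12h^\top\mathcal F_ch+o_P(1),\qquad \frac S{\sqrt T}\Rightarrow\mathcal N(0,\mathcal F_c).\tag{8}$$

The next three statements concern real vectors $X,Y$, and use (2) and (4) with real matrices. They apply to the periodic model after a complex vector is replaced by $\sqrt2$ times its real and imaginary parts. This preserves matrix products and adjoints, and doubles real traces and logarithmic determinants.

**Lemma 2:** Let $(X,Y)$ be centered Gaussian with inverse covariance (2), and let $D$ solve (4) with $\Delta=0$. The component of $Y^\top\dot KX$ orthogonal to all sums $\alpha(X)+\beta(Y)$ is
$$\psi=(J_2Y-KX)^\top D(J_1X-K^\top Y)+\operatorname{tr}K^\top D,$$
and $E\psi^2=\operatorname{tr}\dot K^\top D$.

*Proof:* If $p$ is the density, then $\psi p=\sum_{i,l}D_{il}\partial_{y_i}\partial_{x_l}p$. So $\psi$ is orthogonal to all such sums. By (4), it differs from $Y^\top\dot KX$ by one of them. Integration by parts gives $E\psi^2=E[\psi\,Y^\top\dot KX]=\operatorname{tr}\dot K^\top D$. ∎

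Conditioning on the messages of a protocol multiplies the Gaussian density by a function of $x$ and a function of $y$. The key step is an inequality for all such laws. Below, $h(\cdot|\cdot)$ denotes conditional differential entropy.

**Theorem 1:** Let $p$ be a centered Gaussian density on $\mathbb R^n\times\mathbb R^n$ with inverse covariance (2), where $\|K\|<1$. Let $(X,Y)$ have density $f_0(x)g_0(y)p(x,y)$, with $f_0,g_0$ bounded, measurable and nonnegative. Put
$$\mathcal H=h(X|Y)+h(Y|X)-n\ln(2\pi e).$$
Then, for all square integrable $\alpha_0(X)$ and $\beta_0(Y)$,
$$E\big[Y^\top(I+K^2)X-\alpha_0(X)-\beta_0(Y)\big]^2\ \ge\ n+\operatorname{tr}K^2+2\mathcal H.\tag{9}$$

The matrix $K$ need not be symmetric or diagonalizable. By Lemma 2, equality is attained when $f_0=g_0=1$ and $J_1=J_2=I$.

*Proof:* By density, take $\alpha_0,\beta_0$ smooth and compactly supported. We may also assume that $K$ is invertible and that $f_0,g_0$ are bounded away from zero, with bounded derivatives of all orders. Indeed, mollify them, add a small constant, perturb $K$ and renormalize. The joint and marginal densities converge almost everywhere under a fixed Gaussian envelope, so both sides of (9) converge.

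Put $\kappa=K^\top K$ and $\Lambda=I-\kappa$.

a) *Interpolation.* Let $\varphi_s$ be the density of $\mathcal N(0,sI)$, and write the density of $(X,Y)$ as $f(x)\varphi_1(y-Kx)g(y)$. Join $Z_0=KX$ to $Z_1=Y$ by a Brownian bridge, and set
$$F_s(z)=\int f(x)\varphi_s(z-Kx)\,dx,\quad G_s=g*\varphi_{1-s},\quad\mu=\nabla\ln F,\quad\nu=\nabla\ln G.$$
The process $Z$ is a Doob transform of Brownian motion [12]. It is Markov, $Z_s$ has density $F_sG_s$, and $dZ=\nu\,ds+dW$ for a Brownian motion $W$. In reversed time its drift is $\mu$.

Completing squares shows that $\ln F$ and $\ln G$ are quadratic polynomials plus bounded functions with bounded derivatives, uniformly in $s\in[0,1]$. This justifies the integrations by parts and martingale arguments below. Inside expectations, functions of $z$ are evaluated at $Z_s$.

Let a hat denote conditional expectation given $Z_s=z$, and let $\Sigma=\operatorname{Cov}(X|Z_s=z)$. We have $\hat Y=z+(1-s)\nu$ and $K\hat X=z+s\mu$. Differentiation gives
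$$\frac{\partial\hat Y}{\partial z}=\Gamma:=I+(1-s)\nabla\nu,\qquad\frac{\partial\hat X}{\partial z}=\frac{\Sigma K^\top}s,\qquad K\Sigma K^\top=sI+s^2\nabla\mu.\tag{10}$$

Let $\eta=Y-KX$ and $\Omega=E\eta\eta^\top-I$. From $\varphi_1=\varphi_s*\varphi_{1-s}$ we obtain $\int F\nabla^2G=\Omega$. Integration by parts then yields
$$E\nu\nu^\top=\Omega-E\nabla\nu,\qquad E\mu\mu^\top=\Omega-E\nabla\mu,\qquad E\nu\mu^\top=-\Omega.\tag{11}$$
Since $d\nu=\nabla\nu\,dW$, the first identity implies
$$\tfrac d{ds}E\nabla\nu=-E(\nabla\nu)^2.\tag{12}$$

The conditional density of $Y$ given $X$ is $\varphi_1(\eta)G_1(Z_1)/G_0(Z_0)$. Itô's formula and (11) give
$$2h(Y|X)-n\ln(2\pi e)=\operatorname{tr}\Omega-\int_0^1E|\nu|^2ds=\int_0^1E\operatorname{tr}\nabla\nu\,ds.$$
The same argument in reversed time applies to $h(KX|Y)$. Therefore
$$2\mathcal H=\int_0^1E\operatorname{tr}(\nabla\mu+\nabla\nu)\,ds-\ln\det\kappa.\tag{13}$$

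b) *Replacing a quadratic form by a path functional.* Let $L=\sum_{i,l}K_{il}\partial_i\partial_l$, and define
$$q=\frac{L\varphi_1}{\varphi_1}(\eta)=\eta^\top K\eta-\operatorname{tr}K,\qquad m=\frac{LG}G,\qquad\vartheta=K\nu-K^\top\mu,$$
$$\tilde q=\int_0^1m\,ds+\int_0^1\vartheta^\top dW.$$
Let $\alpha(X)$ and $\beta(Y)$ be smooth, with derivatives of polynomial growth. For every $s\in(0,1)$,
$$\begin{aligned}E[\alpha\beta q]&=\int F\hat\alpha\,L(G\hat\beta)=E\big[\hat\alpha\big(\hat\beta m+\nabla\hat\beta^\top(K+K^\top)\nu+L\hat\beta\big)\big]\\&=E\big[\hat\alpha\hat\beta m+\hat\alpha\nabla\hat\beta^\top\vartheta\big]-E\big[\nabla\hat\beta^\top K^\top\nabla\hat\alpha\big].\end{aligned}$$
In the last step, $L\hat\beta=\operatorname{div}(K\nabla\hat\beta)$ was integrated by parts. By the Markov property and the Itô isometry, the first expectation in the last line integrates over $s$ to $E[\alpha\beta\tilde q]$. Hence
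$$E[\alpha\beta(\tilde q-q)]=\int_0^1E\big[\nabla\hat\beta^\top K^\top\nabla\hat\alpha\big]ds.\tag{14}$$
In particular, $\tilde q-q$ is orthogonal to such functions of $X$ alone and of $Y$ alone.

Next we compare the second moments. The process $m(Z_s)$ is a martingale, so
$$\int_0^1m\,ds=m_0(Z_0)+\int_0^1(1-s)\nabla m^\top dW,\qquad E\Big(\int_0^1m\,ds\Big)^2=\int_0^12(1-s)Em^2\,ds.\tag{15}$$
Also $\operatorname{div}(FG\vartheta)=F\,LG-G\,LF$. Thus $E[m^2+\nabla m^\top\vartheta]=c_0$, where
$$c_0=\int LF\,LG=E\big[(L^2\varphi_1/\varphi_1)(\eta)\big]$$
does not depend on $s$. It follows that $E\tilde q^2=c_0+\int_0^1E|\vartheta|^2ds$. By (11),
$$E|\vartheta|^2=\operatorname{tr}[(K+K^\top)^2\Omega]-E\operatorname{tr}(\kappa\nabla\nu+KK^\top\nabla\mu).$$
On the other hand, direct differentiation gives
$$L^2\varphi_1/\varphi_1=q^2-\eta^\top(K+K^\top)^2\eta+\operatorname{tr}(\kappa+K^2),$$
so that $Eq^2=c_0+\operatorname{tr}[(K+K^\top)^2\Omega]+\operatorname{tr}(\kappa+K^2)$. Subtracting and using (10),
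$$Eq^2-E\tilde q^2=\operatorname{tr}(\kappa+K^2)+\int_0^1E\operatorname{tr}\Big[\kappa\nabla\nu+\frac{\kappa\Sigma\kappa}{s^2}-\frac\kappa s\Big]ds.\tag{16}$$

c) *A lower bound along the path.* The expression squared in (9) equals $\chi-q$, where $\chi=Y^\top\Lambda X-\alpha_1(X)-\beta_1(Y)$ and $\alpha_1,\beta_1$ differ from $\alpha_0,\beta_0$ by quadratic polynomials. Write
$$E(\chi-q)^2=E(\chi-\tilde q)^2+2E[\chi(\tilde q-q)]+Eq^2-E\tilde q^2.$$
By (10) and (15), the Itô integrand of $\chi-\tilde q$ is $\Gamma\Lambda X$ plus a function of $Z_s$. Conditioning on $Z_s$ gives
$$E(\chi-\tilde q)^2\ge\int_0^1E\operatorname{tr}(\Gamma\Lambda\Sigma\Lambda\Gamma)\,ds.$$
By (10) and (14),
$$E[\chi(\tilde q-q)]=\int_0^1s^{-1}E\operatorname{tr}(\Lambda\Gamma\kappa\Sigma)\,ds.$$
Set $\Xi=\Gamma\Lambda+\kappa/s$. Together with (16), these terms form a square:
$$E(\chi-q)^2\ge\operatorname{tr}(\kappa+K^2)+\int_0^1E\operatorname{tr}\Big[\Xi\Sigma\Xi^\top-\frac\kappa s+\kappa\nabla\nu\Big]ds.\tag{17}$$

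d) *A logarithmic potential.* Define
$$H=\frac s{1-s}\Lambda^{-1},\qquad C=\frac{\Lambda^{-1}}{1-s},\qquad l(s)=E\ln\det(\Sigma+H).$$
In reversed time, $\hat X$ and $\Sigma+\hat X\hat X^\top$ are martingales. By (10), $\Sigma$ therefore has drift $-\Sigma\kappa\Sigma/s^2$ in that direction. Itô's formula and the concavity of $\ln\det$ give
$$l'(s)\ge E\operatorname{tr}\Big[(\Sigma+H)^{-1}\Big(\frac{\Sigma\kappa\Sigma}{s^2}+H'\Big)\Big]=E\operatorname{tr}\Big[\frac{\kappa(\Sigma-H)}{s^2}+C(\Sigma+H)^{-1}C\Big],$$
where we used $H\kappa H/s^2+H'=C^2$. Expanding $\|\Xi(\Sigma+H)^{1/2}-C(\Sigma+H)^{-1/2}\|_F^2\ge0$, we obtain
$$\begin{aligned}E\operatorname{tr}(\Xi\Sigma\Xi^\top)&\ge E\operatorname{tr}\Big[2\Xi C-\Xi H\Xi^\top+\frac{\kappa(\Sigma-H)}{s^2}\Big]-l'\\&=E\operatorname{tr}\Big[\frac{\Lambda(2\Gamma-s\Gamma^2)}{1-s}+\frac\kappa{s(1-s)}+\frac{\kappa\Sigma}{s^2}\Big]-l'.\end{aligned}$$
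By (10) and (12), $\operatorname{tr}(\kappa\Sigma)/s^2=n/s+\operatorname{tr}\nabla\mu$, and
$$E\,\frac{2\Gamma-s\Gamma^2}{1-s}=\Big(1+\frac1{1-s}\Big)I+E\nabla\nu+\frac d{ds}\big[s(1-s)E\nabla\nu\big].$$
Consequently, the integrand in (17) is at least
$$\operatorname{tr}\Lambda+E\operatorname{tr}(\nabla\mu+\nabla\nu)+\frac d{ds}\Big[s(1-s)E\operatorname{tr}(\Lambda\nabla\nu)-E\ln\det\Big(\frac{1-s}s\Sigma+\Lambda^{-1}\Big)\Big].$$
The bracket tends to $\ln\det\Lambda$ as $s\to1$. As $s\to0$, (10) gives $\Sigma/s\to\kappa^{-1}$ uniformly, so the bracket tends to $\ln\det\Lambda+\ln\det\kappa$. Integrating over $s$ and applying (13) proves (9). ∎

We now turn (9) into a bound for protocols, with $X$ and $Y$ of arbitrary dimensions.

**Theorem 2:** Let $(X,Y)$ be centered Gaussian with inverse covariance (2). Suppose that $\lambda>0$, $\Delta\succeq0$ and the solution $D$ of (4) satisfy
$$\Upsilon:=\lambda(J_1+\Delta)^{-1}-D^*J_2D\succeq0,\qquad\Upsilon\Delta=0.\tag{18}$$
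Then, for every $k$-bit protocol and all square integrable $\alpha,\beta$,
$$E\big[Y^\top\dot KX-\alpha(X,M)-\beta(Y,M)\big]^2\ge\operatorname{tr}\dot K^\top D+\lambda\ln\det(I+J_1^{-1}\Delta)-2\lambda k\ln2.\tag{19}$$

*Proof:* Condition on the seed. Each value of $M$ then corresponds to a product set in $(x,y)$. Moreover,
$$I(X;M|Y)+I(Y;M|X)\le k\ln2.\tag{20}$$
Indeed, given the earlier bits, each bit contributes zero to one of these terms and at most $\ln2$ to the other.

Change coordinates at each site and rescale $\dot K$ so that $J_1+\Delta=I$, $J_2=I$ and $\lambda=1$. Append independent standard Gaussian coordinates so that both vectors have dimension $n$. This cannot increase the infimum of the left side of (19). Now $\|K\|<1$, $\|D\|\le1$ and $(I-D^\top D)\Delta=0$.

For an $n\times n$ matrix $N$, put $\mathcal TN=N+KN^\top K$ and
$$\Theta(N)=\operatorname{tr}(N^\top\mathcal TN)-\inf_{\alpha,\beta}E\big[Y^\top(\mathcal TN)X-\alpha(X,M)-\beta(Y,M)\big]^2.$$
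This is a quadratic form in $N$, and (19) follows from
$$\Theta(D)\le2k\ln2+\ln\det J_1.\tag{21}$$

a) Let $O$ be orthogonal. Conditionally on each value of $M$, apply Theorem 1 to $(X,O^\top Y)$, whose coupling matrix is $O^\top K$. Averaging and using (20) gives
$$\Theta(O)\le-2\big[h(X|Y,M)+h(Y|X,M)-n\ln(2\pi e)\big]\le2k\ln2+\ln\det J_1.$$

b) Let $N\Delta=0$. Then $NJ_1+KN^\top K=\mathcal TN$. By Lemma 2, functions that ignore $M$ already achieve the value $\operatorname{tr}(N^\top\mathcal TN)$ in the infimum. Hence $\Theta(N)\ge0$.

c) In a singular value decomposition of $D$, replace each singular value by a random sign having that value as its mean. The resulting orthogonal matrix $O$ has mean $D$. The range of $\Delta$ lies in the right singular space for the value one, so $(O-D)\Delta=0$. Averaging over the signs and using b),
$$\Theta(D)=\mathbb E\,\Theta(O)-\mathbb E\,\Theta(O-D)\le\mathbb E\,\Theta(O).$$
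Now a) gives (21). ∎

**Theorem 3:** Assume A1). Let $\mathcal F(\Delta)\succ0$ and $r(\Delta)+4\delta<R$. For large $T$ the algorithm of Section II has rate $R$, and under every sequence $\theta_T$ in (3),
$$\sqrt T(\hat\theta-\theta_T)\Rightarrow\mathcal N\big(0,\mathcal F(\Delta)^{-1}\big).$$

*Proof:* a) We have $I_1-I_2=I(X;U|Y)=Tr(\Delta)+o(T)$, and the second stage uses $O(\ln T)$ bits. This proves the claim on the rate.

Both $\iota_1$ and $\iota_2$ have variance $O(T)$. Given $X$, an accepted word has density proportional to $\min\{p(U|X),\,p(U)e^{I_1+\delta T}\}$, and the integral of this function tends to one in probability. Thus some word is accepted with probability tending to one. Its joint law with $(X,Y)$ approaches that of the ideal $U$ in total variation, so it also passes the test at site 2 with probability tending to one.

By Markov's inequality, the expected number of words passing that test is $O(e^{I_1-I_2+3\delta T})$. The probability that a wrong one carries the transmitted label is therefore $O(e^{-\delta T})$. By (8) and contiguity, all these errors vanish under $\theta_T$ as well. We may thus use the ideal $U$.

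b) Given $U$, the pair $(X,Y)$ is Gaussian with $J_1$ replaced by $J_1+\Delta$. Apply Lemma 2 conditionally, after centering. The term subtracted in (6) is orthogonal to all functions of $(X,U)$ and of $(Y,U)$, and its variance is $T\langle V_a(\Delta)\rangle+o(T)$. Hence $\ell=\ell_1+\ell_2$ satisfies
$$E\ell\ell^\top=E\ell S^\top=T\mathcal F(\Delta)+o(T).$$
The statistics are sums of independent terms with bounded fourth moments. Lyapunov's theorem, (8) and Le Cam's third lemma [16, Ch. 6] give $\ell/\sqrt T\Rightarrow\mathcal N(\mathcal F(\Delta)h,\mathcal F(\Delta))$ under $\theta_T$. Rounding and clipping are negligible, and (7) gives the result. ∎

We can now state the main result.

**Theorem 4:** Assume A1) and A2). For every $R>0$,
$$\boxed{\ \mathcal P(R)=\mathcal P_{1\to2}(R)=\mathcal P_{2\to1}(R)=\inf_{c^\top a=1}\ \sup_{r(\Delta)\le R}\ a^\top\mathcal F(\Delta)a.\ }\tag{22}$$

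*Proof:* Denote the inner supremum by $\mathcal J_a(R)$, and let $\mathcal C$ be the closure of the set of pairs $(\mathcal F(\Delta),r(\Delta))$. Alternating two designs on fine frequency bands shows that $\mathcal C$ is convex. The covariance computation above gives $0\preceq\mathcal F(\Delta)\preceq\mathcal F_c$. Thus
$$\mathcal C_R=\{\mathcal F:(\mathcal F,r)\in\mathcal C\text{ for some }r\le R\}$$
is compact and convex. Mixing with $\Delta=0$ shows that $\mathcal J_a(R)=\max_{\mathcal F\in\mathcal C_R}a^\top\mathcal Fa$ for $R>0$. In particular, $\mathcal J_a$ is concave and nondecreasing.

a) *Upper bound.* Suppose that (3) holds, and fix $a$ with $c^\top a=1$. Let $\Pi$ be the orthogonal projection onto the closed span of the functions of $(X,M)$ and of $(Y,M)$. Put $\zeta_T=\sqrt T(\hat\tau_T-c^\top\theta_0)$. Along a subsequence, $(\zeta_T,a^\top S/\sqrt T)$ converges in law under $\theta_0$ to a pair $(\zeta,S_\infty)$.

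For smooth $\phi$, bounded together with its derivative, (3) and (8) imply
$$E\big[\phi(\zeta)\,e^{tS_\infty-t^2a^\top\mathcal F_ca/2}\big]=E\phi(\zeta+t).$$
Differentiation at $t=0$ gives $E[\phi(\zeta)S_\infty]=E\phi'(\zeta)$. Since $\phi(\zeta_T)$ lies in the range of $\Pi$, the Cauchy-Schwarz inequality and uniform integrability give
$$(E\phi'(\zeta))^2\le E\phi(\zeta)^2\,\limsup T^{-1}E(\Pi a^\top S)^2.$$
Letting $\phi$ approach the identity, we obtain
$$\sigma^{-2}\le\limsup T^{-1}E(\Pi a^\top S)^2.\tag{23}$$

Fix $\lambda>0$ and define, at each frequency,
$$v_\lambda(\omega)=\min_{\Delta\succeq0}\big[V_a(\Delta)+\lambda\ln\det(I+J_1^{-1}\Delta)\big].$$
Since $V_a\ge0$, minimizers exist and are uniformly bounded. Hence $v_\lambda$ is continuous and is approached uniformly by designs. By (5), the first order conditions at a minimizer are exactly (18).

Apply Theorem 2 to the whole record, with $\Delta$ block diagonal and built from these minimizers. Up to functions of $X$ alone and of $Y$ alone, $a^\top S$ is the bilinear form in (19). Therefore
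$$E(a^\top S-\Pi a^\top S)^2\ge2\sum_jv_\lambda(\omega_j)-2\lambda RT.$$
Together with (23), this gives
$$\sigma^{-2}\le a^\top\mathcal F_ca-\langle v_\lambda\rangle+2\lambda R=\sup_\Delta\big[a^\top\mathcal F(\Delta)a-2\lambda r(\Delta)\big]+2\lambda R.$$
Choose $2\lambda$ to be a supergradient of $\mathcal J_a$ at $R$, or let $\lambda\downarrow0$ if that supergradient is zero. We obtain $\sigma^{-2}\le\mathcal J_a(R)$.

b) *Lower bound.* The function $a^\top\mathcal Fa$ is convex in $a$ and linear in $\mathcal F$, and $\mathcal C_R$ is compact and convex. By the minimax theorem [17], the right side of (22) equals
$$\max_{\mathcal F\in\mathcal C_R}\ \inf_{c^\top a=1}a^\top\mathcal Fa.$$
Since $\mathcal F(tI)\to\mathcal F_c\succ0$ as $t\to\infty$, mixing $tI$ with the zero design gives a point of $\mathcal C$ with $\mathcal F\succ0$ and $r<R$. Mixing a maximizer with a small share of this point loses arbitrarily little, and secures both strict inequalities.

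On positive definite matrices, the inner infimum equals the continuous function $1/(c^\top\mathcal F^{-1}c)$. The value (22) is therefore approached by designs to which Theorem 3 applies. This proves the formula for $\mathcal P$ and $\mathcal P_{1\to2}$.

c) *Reciprocity.* The definition of $\mathcal P$ is symmetric in the sites. Exchanging their names gives $\mathcal P_{2\to1}=\mathcal P$. ∎

The worth of the first bits beyond the local covariances is a peak gain over frequency.

**Corollary 1:** Assume A1) and A2). Let $\gamma_a=\max_\omega\|J_2^{1/2}DJ_1^{1/2}\|$, where $D$ solves (4) with $\Delta=0$. Whenever $c^\top a=1$,
$$\mathcal P(R)\le a^\top\mathcal F(0)a+2\gamma_a^2R.$$
If $\mathcal F(0)\succ0$, equality holds up to $o(R)$ as $R\to0$ for $a=\mathcal F(0)^{-1}c/(c^\top\mathcal F(0)^{-1}c)$. In that case no protocol with $o(T)$ bits improves on the exchange of local covariance statistics.

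*Proof:* For $\lambda>\gamma_a^2$, the choice $\Delta=0$ satisfies (18) at every frequency. Theorem 2 and (23) give the bound.

For the reverse inequality, let $e$ be a unit top right singular vector of $J_2^{1/2}DJ_1^{1/2}$ at a peak frequency. Let $\Delta$ equal $J_1^{1/2}ee^*J_1^{1/2}$, evaluated there, on a narrow band containing that frequency, and zero elsewhere. By (5), the derivatives of $1/(c^\top\mathcal F(t\Delta)^{-1}c)$ and $r(t\Delta)$ at $t=0$ are $\langle\operatorname{tr}D^*J_2D\Delta\rangle$ and $\frac12\langle\operatorname{tr}J_1^{-1}\Delta\rangle$. Their ratio tends to $2\gamma_a^2$ as the band shrinks, and Theorem 3 applies. ∎

*Remark 2:* Let one site measure a scalar input and the other a scalar output, with squared coherence $\varkappa(\omega)>0$. If the rate $r_\omega=\frac12\ln(1+\Delta/J_1)$ is assigned to frequency $\omega$, then (4) gives
$$V_a=\frac{\varkappa\,[\operatorname{Re}(\dot K/K)]^2}{e^{2r_\omega}+\varkappa}+\frac{\varkappa\,[\operatorname{Im}(\dot K/K)]^2}{e^{2r_\omega}-\varkappa}.$$
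Here $\operatorname{Im}(\dot K/K)$ is the derivative of the phase of the system. Both terms are convex in $r_\omega\ge0$, so the inner problem in (22) becomes a water-filling problem under the constraint $\langle r_\omega\rangle\le R$.

*Remark 3:* If all links of a network are limited, (22) bounds the precision from above for every cut, with $R$ the total rate across that cut. We do not claim that this bound is attained. The reciprocity concerns one scalar function of $\theta$, and is not asserted for criteria that weigh several functions at once.
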